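\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\Eb}{\mathbb E}
\newcommand{\ee}{\mathrm e}
\newcommand{\Cr}{\mathsf C_r}
\DeclareMathOperator{\sub}{sub}
\DeclareMathOperator{\aut}{aut}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\Pois}{Pois}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title{The exact power of low-degree tests for correlated stochastic block models in the hard phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
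\maketitle

\begin{abstract}
Consider two graphs subsampled with probability $s$ from a stochastic block model with $k$ symmetric communities, average degree $\lambda$ and bias $\epsilon$, all four parameters being fixed. Chen, Ding, Gong and Li located the low-degree threshold for distinguishing this pair from independent Erd\H{o}s--R\'enyi graphs at $s=\min\{\sqrt\alpha,1/(\lambda\epsilon^2)\}$, where $\alpha$ is Otter's constant.

We determine exactly what low-degree polynomials achieve strictly below this threshold. For a constant $c>0$ depending on the parameters and every degree $\omega(1)\le D\le n^c$, we find the limit of the optimal mean squared error. We also find the optimal trade-off between size and power for tests that are $L^2$-close to polynomials of degree $D$. Both are those of an explicit limit experiment, which consists of one Gaussian pair for each tree and of Poisson families of cycles carrying Galton--Watson trees. The result concerns the original, unconditioned measures, and it holds even where they are asymptotically singular. The optimal error vanishes continuously at the Kesten--Stigum boundary, but it jumps at Otter's boundary whenever $\lambda$ is below an absolute constant larger than $1/\alpha$. The proof replaces conditioning by a signed reweighting that removes unwanted terms of the likelihood expansion exactly.
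\end{abstract}

\tableofcontents

\section{Introduction}

This paper asks how accurately low-degree polynomials can detect a pair of correlated sparse block models when they cannot do so reliably. The parameters $k\ge2$, $\lambda>0$, $\epsilon\in[0,1)$ and $s\in(0,1)$ are fixed as $n\to\infty$, and we put $d=\lambda s$.

\begin{defn}[Correlated stochastic block models]
Give the vertices of $[n]$ independent uniform labels $\sigma_i\in\mathbb Z_k$, and for $e=\{i,j\}$ put $\omega_e=k\mathbf 1\{\sigma_i=\sigma_j\}-1$. Given the labels, the parent graph $G$ contains each pair $e$ independently with probability $(1+\epsilon\omega_e)\lambda/n$. Subsample $G$ twice, each time keeping every edge independently with probability $s$. The first subsample is $A$, and $B$ is the image of the second under an independent uniform permutation $\pi$. Write $\Pb_*$ for the law of all these variables and $\Pb$ for the law of $(A,B)$. Under the null law $\Qb$, the graphs $A,B$ are independent copies of $\mathcal G(n,d/n)$.
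\end{defn}

Let $\alpha\approx0.338$ be Otter's constant and let $s_*=\min\{\sqrt\alpha,1/(\lambda\epsilon^2)\}$. Chen, Ding, Gong and Li \cite{CDGL} proved that polynomials of slowly growing degree strongly separate $\Pb$ from $\Qb$ when $s>s_*$. In the \emph{hard phase} $s<s_*$ they ruled out strong separation at degree $n^{o(1)}$ for a modified alternative, which is close to $\Pb$ conditioned on an event of positive probability.

Their lower bound cannot be improved to say that low-degree tests are no better than guessing, since already the edge counts of $A$ and $B$ are correlated. We show precisely how far the bound on the error can be improved. The answer is expressed through a testing problem in which $n$ does not appear.

\begin{defn}[Limit experiment]\label{def-limit}
Put $\theta_\ell=1+(k-1)\epsilon^\ell$. One observes a pair of reals $(x_T,y_T)$ for each unlabeled tree $T$ with $e(T)\ge1$ edges, and two unlabeled graphs $A_\infty,B_\infty$. Under both laws below, the pairs $(x_T,y_T)$ are independent of one another and of the graphs.
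\begin{itemize}
\item Under $\Pb_\infty$, the variables $x_T,y_T$ are jointly Gaussian and standard, with correlation $s^{e(T)}$. A parent graph $G_\infty$ has, independently for each $\ell\ge3$, a $\Pois(\theta_\ell\lambda^\ell/2\ell)$ number of disjoint $\ell$-cycles, and each of their vertices is the root of an independent $\Pois(\lambda)$ Galton--Watson tree. Subsample $G_\infty$ twice with probability $s$. The components that still contain a cycle form $A_\infty$ and $B_\infty$.
\item Under $\Qb_\infty$, the variables $x_T,y_T$ are independent standard Gaussians. The graphs $A_\infty,B_\infty$ are independent, and each is built like $G_\infty$ with $(\theta_\ell,\lambda)$ replaced by $(1,d)$.
\end{itemize}
Let $\beta(a)=\max\{\Eb_{\Pb_\infty}\phi:\ 0\le\phi\le1,\ \Eb_{\Qb_\infty}\phi\le a\}$ be the Neyman--Pearson curve of this experiment.
\end{defn}

By a \emph{degree-$D$ test} we mean a randomized test that is $o(1)$-close in $L^2(\Pb+\Qb)$ to a polynomial of degree at most $D$; see Definition~\ref{def-test}.

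\begin{thm}[Exact low-degree performance in the hard phase]\label{thm-main}
Suppose $s<s_*$. Then $\Pb_\infty$ has a density $L_\infty$ with respect to $\Qb_\infty$, and there is $c=c(k,\lambda,\epsilon,s)>0$ such that the following hold whenever $D\to\infty$ and $D\le n^c$.
\begin{enumerate}
\item[(1)] For every $t>0$,
\[
\lim_{n\to\infty}\ \min_{\deg f\le D}\Big\{\Eb_{\Pb}(1-f)^2+t\,\Eb_{\Qb}f^2\Big\}
=\Eb_{\Qb_\infty}\Big[\frac{tL_\infty}{t+L_\infty}\Big]>0 .
\]
In particular, no polynomial of degree at most $n^c$ strongly separates $\Pb$ and $\Qb$.
\item[(2)] For every $a\in[0,1]$, a degree-$D$ test of size at most $a+o(1)$ has power at most $\beta(a)+o(1)$, and some such test has power $\beta(a)-o(1)$.
\item[(3)] For every $\eta>0$, the value in (1) and the pair $(a,\beta(a))$ in (2) are attained to within $\eta$ by polynomials of bounded degree, clipped to $[0,1]$ in the case of (2). With high probability these can be evaluated from adjacency lists in time $n(\log n)^{O(1)}$.
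\end{enumerate}
\end{thm}

Thus the least asymptotic sum of the two errors of a low-degree test is $\err(s)=1-\operatorname{TV}(\Pb_\infty,\Qb_\infty)$ for $s<s_*$, while it is zero for $s>s_*$ by \cite{CDGL,MWXY}. The two parts of the threshold behave differently.

\begin{thm}[Behavior at the threshold]\label{thm-boundary}
There is an absolute constant $\lambda_*>1/\alpha$ such that the following hold for fixed $k,\lambda,\epsilon$.
\begin{enumerate}
\item[(1)] If $1/(\lambda\epsilon^2)\le\sqrt\alpha$, then $\err(s)\to0$ as $s\uparrow s_*$.
\item[(2)] If $\sqrt\alpha<1/(\lambda\epsilon^2)$ and $\lambda<\lambda_*$, then $\liminf_{s\uparrow s_*}\err(s)>0$.
\end{enumerate}
\end{thm}

\begin{remark}
Theorem~\ref{thm-main} is false without a restriction on the degree. The measures $\Pb$ and $\Qb$ are asymptotically singular when $\epsilon=0$ and $\lambda s^2>1$ \cite{DD,Feng}, and also in part of the range $\epsilon^2d<1$ when $k$ is large \cite{BMNN}. There the true likelihood ratio tends to zero under $\Qb$, yet low-degree polynomials behave as if it converged to $L_\infty$. For $\epsilon=0$ and $1/\alpha<\lambda<\lambda_*$, unrestricted tests succeed on both sides of $s=\sqrt\alpha$, so the jump in Theorem~\ref{thm-boundary} is caused by the degree restriction alone.
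\end{remark}

\begin{remark}
Tree counts and bare cycle counts reach the threshold $s_*$, but they are not optimal below it. Given that $A_\infty$ and $B_\infty$ have one triangle each, the trees attached to the two triangles are dependent under $\Pb_\infty$ and independent under $\Qb_\infty$. Since $y\mapsto ty/(t+y)$ is strictly concave, discarding these trees strictly increases the error in Item (1) of Theorem~\ref{thm-main}.
\end{remark}

\begin{remark}
Our theorems assume no conjecture, and they make no claim about efficient algorithms in general, or about thresholds of polynomials with unbounded second moments. We do not optimize $c$. We do not treat $s=s_*$, nor the behavior of $\err$ at Otter's boundary for $\lambda\ge\lambda_*$.
\end{remark}

\subsection{Backgrounds and related works}

\textbf{Correlated random graphs.} Mao, Wu, Xu and Yu \cite{MWXY} introduced the signed tree counts that detect correlation above $\sqrt\alpha$, and Ding, Du and Li \cite{DDL} gave low-degree evidence of hardness below it. Ganassali, Massouli\'e and Semerjian \cite{GMS} diagonalized the likelihood ratio of correlated Galton--Watson trees. For Erd\H{o}s--R\'enyi graphs of constant degree, the information threshold for strong detection was completed by Feng \cite{Feng}. The closest work to ours is \cite{CDGL}. Li \cite{Li} transferred its hardness statement to other tasks under a low-degree conjecture. None of these results identifies the optimal error of low-degree tests in the hard phase.

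\textbf{Limit experiments.} The reduction of a likelihood ratio to short cycle counts is the small subgraph conditioning method of Robinson and Wormald; see Janson \cite{Janson95}. Mossel, Neeman and Sly \cite{MNS} applied it to the block model, and Mossel, Sly and Sohn \cite{MSS} found the optimal power for one block model in the contiguous regime. Our Theorem~\ref{thm-rep} is modeled on Le Cam's asymptotic representation theorem \cite{vdV}, with a bound on the degree in place of the convergence of likelihood ratios.

\textbf{Low-degree tests.} The question of exact error rates under a computational constraint was studied by Moitra and Wein \cite{MW}. For the spiked Wigner model, they deduced the optimal trade-off from the limit of the low-degree likelihood norm and a strengthened low-degree conjecture. In the present model that norm can diverge in the hard phase \cite[Remark 4.2]{CDGL}. The usual remedy is to condition the alternative \cite{BAH,DDL,CDGL}. We use instead a dual certificate that depends on the latent variables. Certificates of this general kind are due to Sohn and Wein \cite{SW} for estimation, and a certificate method for testing between planted models appears in \cite{SGSW}.

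\subsection{Our contributions}

\noindent (i) We identify what low-degree polynomials see in the hard phase. Along a subsequence, every polynomial of degree at most $n^c$ with bounded second moments is matched by a single statistic of the limit experiment. This gives exact constants. It also gives the lower bound for $\Pb$ itself, which \cite{CDGL} explicitly does not claim.

\medskip
\noindent (ii) Following \cite{DDL,CDGL}, we must remove the contributions of dense subgraphs and of short cycles. Conditioning does so at the price of disturbing every other Fourier coefficient. We use M\"obius inversion to build a signed weight $g\approx1$ that deletes the unwanted terms and leaves all others unchanged; see \eqref{eq-exact}. What remains is a short enumeration.

\medskip
\noindent (iii) Exact constants require multiplying a polynomial by bounded functions of the small subgraph counts, and such products are no longer of low degree. We justify this step by quasi-analyticity: the relevant moments grow at most like $(Cj\log j)^j$, which the Denjoy--Carleman theorem allows.

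\subsection{Notations}

\begin{itemize}
\item \emph{Graphs.} Unless stated otherwise, a graph has no isolated vertices and is identified with its edge set. The complete graph on $[n]$ is $\mathcal K_n$. We write $v(H)$ and $e(H)$ for the numbers of vertices and edges, and $\tau(H)=e(H)-v(H)$ for the excess.
\item \emph{Pseudoforests.} A graph is \emph{unicyclic} if it is connected and has exactly one cycle. It is a \emph{pseudoforest} if each component is a tree or unicyclic.
\item \emph{Counts.} The number of automorphisms of $H$ is $\aut(H)$, and the number of subgraphs of $S$ isomorphic to $H$ is $\sub(H,S)$.
\item \emph{Signed counts.} Put $p=d/n$, $\bar A_e=(A_e-p)/\sqrt{p(1-p)}$, $\bar A_S=\prod_{e\in S}\bar A_e$ and
\[
F_H(A)=\sub(H,\mathcal K_n)^{-1/2}\sum_{S\subset\mathcal K_n,\ S\cong H}\bar A_S ,
\]
and likewise for $B$. Under $\Qb$, the products $\bar A_{S_1}\bar B_{S_2}$ form an orthonormal basis, and the products $F_{H_1}(A)F_{H_2}(B)$ over unlabeled $H_1,H_2$ are orthonormal.
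\end{itemize}
Constants $C$ never depend on $n$, and $n$ is always large. From \cite{Otter} we use that the unlabeled rooted trees, including the one-vertex tree, satisfy
\begin{equation}\label{eq-otter}
\sum_{T\text{ rooted}}\alpha^{e(T)}=1/\alpha .
\end{equation}
Hence there are $O(j^2\alpha^{-j})$ connected pseudoforests with $j$ edges. The product of $(1-z^{e(H)})^{-1}$ over connected pseudoforests therefore converges for $0<z<\alpha$, and
\begin{equation}\label{eq-pf}
\#\{\text{unlabeled pseudoforests with at most $j$ edges}\}\le\alpha^{-j}\ee^{o(j)} .
\end{equation}

\subsection{Organization of this paper}

Section~\ref{sec-frame} reduces Theorem~\ref{thm-main} to an attainability theorem and a representation theorem. These are proved in Sections~\ref{sec-upper} and~\ref{sec-lower}. Appendix~\ref{app-null} contains moment estimates under $\Qb$, and Appendix~\ref{app-boundary} proves Theorem~\ref{thm-boundary}.

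\section{The low-degree polynomial framework}\label{sec-frame}

Polynomials are real polynomials in the entries of $A$ and $B$, one for each $n$. As in \cite{BAH}, a polynomial $f$ \emph{strongly separates} $\Pb$ and $\Qb$ if both of its variances are $o((\Eb_\Pb f-\Eb_\Qb f)^2)$.

\begin{defn}\label{def-test}
Let $\mathcal R_t(D)$ denote the minimum in Item (1) of Theorem~\ref{thm-main}. A \emph{degree-$D$ test} is a sequence of functions $\phi_n(A,B)\in[0,1]$ such that $\|\phi_n-f_n\|_{L^2(\Pb+\Qb)}\to0$ for some polynomials $f_n$ of degree at most $D$. Its size is $\Eb_\Qb\phi_n$ and its power is $\Eb_\Pb\phi_n$.
\end{defn}

Both notions refine strong separation. Optimizing over affine images of $f$ gives
\[
\sup_{\deg f\le D}\frac{(\Eb_\Pb f-\Eb_\Qb f)^2}{\Var_\Pb f+t\Var_\Qb f}=\frac1{\mathcal R_t(D)}-1-\frac1t .
\]
So strong separation at degree $D$ is equivalent to $\mathcal R_t(D)\to0$. By clipping to $[0,1]$, it is also equivalent to the existence of a degree-$D$ test with vanishing errors.

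\begin{thm}[Attainability]\label{thm-att}
Let $f_\infty\in L^2(\Pb_\infty+\Qb_\infty)$ and $\eta>0$. There are a function $u$ with $\|u-f_\infty\|_{L^2(\Pb_\infty+\Qb_\infty)}\le\eta$ and polynomials $f_n$ of bounded degree that converge to $u$ in law, with all moments, under both hypotheses. With high probability $f_n$ can be evaluated in time $n(\log n)^{O(1)}$.
\end{thm}

\begin{thm}[Representation]\label{thm-rep}
Suppose $s<s_*$. Then $\Pb_\infty\ll\Qb_\infty$, and there is $c>0$ with the following property. Let $f_n$ have degree at most $n^c$ and satisfy $\|f_n\|_{L^2(\Pb+\Qb)}=O(1)$. Every subsequence has a further subsequence along which, for a single function $f_\infty$ and for both $\mathbb M=\Pb$ and $\mathbb M=\Qb$,
\[
\lim\Eb_{\mathbb M}f_n=\Eb_{\mathbb M_\infty}f_\infty
\qquad\text{and}\qquad
\liminf\Eb_{\mathbb M}f_n^2\ge\Eb_{\mathbb M_\infty}f_\infty^2 .
\]
If $f_n$ is $o(1)$-close in $L^2(\Qb)$ to a $[0,1]$-valued function, then $f_\infty$ can be taken $[0,1]$-valued.
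\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Since $\mathcal R_t(D)\le1$, the minimizers have bounded second moments. Apply Theorem~\ref{thm-rep} along a subsequence realizing the lower limit. This gives
\[
\liminf\mathcal R_t(D)\ge\Eb_{\Qb_\infty}\big[L_\infty(1-f_\infty)^2+tf_\infty^2\big]\ge\Eb_{\Qb_\infty}\Big[\frac{tL_\infty}{t+L_\infty}\Big],
\]
where the second inequality is pointwise minimization, with equality at $L_\infty/(t+L_\infty)$. Likewise, every limit point of the size and power of a degree-$D$ test is the size and power of a test $f_\infty$ in the limit experiment. This proves the bound in (2).

For the converses and for (3), apply Theorem~\ref{thm-att} to $L_\infty/(t+L_\infty)$ or to a Neyman--Pearson test. As these take values in $[0,1]$, the clipped version of $u$ is within $\eta$ of both $u$ and $f_\infty$. Finally, let $\eta\to0$ slowly enough that the convergence holds and the degree stays below $D$.
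\end{proof}

\section{Detection via counting trees and unicyclic graphs}\label{sec-upper}

Here we prove Theorem~\ref{thm-att}. The assumption $s<s_*$ is not needed in this section.

\begin{defn}
For $r\ge1$ and a graph $S$, let $\Cr(S)$ be the union of all unicyclic subgraphs of $S$ with at most $r$ edges. Call $S$ \emph{closed} if $\Cr(S)=S$; the empty graph is closed. Put
\[
Z_r=\Big(\big(F_T(A),F_T(B)\big)_{T\text{ tree},\ 1\le e(T)\le r},\ \Cr(A),\ \Cr(B)\Big),
\]
with the two graphs taken up to isomorphism. Its state space $\mathcal Z_r$ consists of triples $(w,S,S')$ of a real vector and two finite closed graphs, with the discrete topology on graphs. Put $X=1+|w|+e(S)+e(S')$. A \emph{local polynomial} is a linear combination of functions
\[
(\text{monomial in }w)\cdot\sub(U,S)\sub(U',S'),\qquad U,U'\text{ closed}.
\]
\end{defn}

In the limit experiment, $Z_r$ is defined from $(x_T,y_T)$ and $A_\infty,B_\infty$ in the same way, and the $\sigma$-field is the one generated by $Z_1,Z_2,\dots$. Note that $Z_r$ is a continuous function of $Z_{r+1}$.

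Unions of closed graphs are closed, so local polynomials form an algebra. For closed $U$ we have $\sub(U,\Cr(A))=\sub(U,A)$. Hence a fixed local polynomial of $Z_r$ is a polynomial of bounded degree in $(A,B)$. Every local polynomial is $O(X^j)$ for some $j$, and $X$ is bounded above by a local polynomial.

\subsection{Uniqueness from local moments}

We use the following case of the Denjoy--Carleman theorem \cite[Theorem 1.3.8]{Hor}. If $\Psi\in C^\infty[0,1]$ satisfies $\sup|\Psi^{(j)}|\le(Cj\log(j+2))^j$ for all $j\ge1$, and $\Psi^{(j)}(0)=0$ for all $j\ge0$, then $\Psi\equiv0$.

\begin{lemma}\label{lem-unique}
Let $\nu$ be a finite signed measure on $\mathcal Z_r$ with
\begin{equation}\label{eq-carleman}
\int X^j\,\mathrm d|\nu|\le(Cj\log(j+2))^j\qquad(j\ge1).
\end{equation}
If every local polynomial has $\nu$-integral zero, then $\nu=0$.
\end{lemma}

\begin{proof}
Fix a real vector $y$ and a function $\varphi$ of two unlabeled graphs with $|\varphi|\le1$. For $z\in[0,1]$, obtain $S_z,S'_z$ from $S,S'$ by keeping each edge independently with probability $z$. Put
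\[
\psi(z;S,S')=\Eb\,\varphi\big(\Cr(S_z),\Cr(S_z')\big),\qquad
\Psi(z)=\int\ee^{\mathrm iz\langle y,w\rangle}\psi(z;S,S')\,\mathrm d\nu .
\]
The $j$th derivative of $\psi$ is a sum of expected $j$-fold differences, one for each ordered $j$-tuple of distinct edges. It is therefore at most $(2e(S)+2e(S'))^j$ in absolute value. By the Leibniz rule, the $j$th derivative of the integrand is at most $((|y|+2)X)^j$ in absolute value. So \eqref{eq-carleman} shows that $\Psi$ is smooth and obeys the required derivative bounds.

By inclusion--exclusion, $\psi=\sum_{U\subset S,\,U'\subset S'}z^{e(U)+e(U')}\widehat\varphi(U,U')$, where
\[
\widehat\varphi(U,U')=\sum_{J\subset U,\ J'\subset U'}(-1)^{e(U\setminus J)+e(U'\setminus J')}\varphi\big(\Cr(J),\Cr(J')\big).
\]
If $U$ has an edge outside $\Cr(U)$, adding this edge to $J$ or removing it does not change $\Cr(J)$, and the sum cancels. The same holds for $U'$. Thus $\widehat\varphi$ is supported on closed pairs, and it depends only on their isomorphism types. Each Taylor coefficient of the integrand at $z=0$ is consequently a local polynomial with complex coefficients.

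It follows that all derivatives of $\Psi$ vanish at $0$, and so $\Psi(1)=\int\ee^{\mathrm i\langle y,w\rangle}\varphi(S,S')\,\mathrm d\nu=0$. Since $y$ and $\varphi$ are arbitrary, $\nu=0$.
\end{proof}

\subsection{Convergence to the limit experiment}

\begin{proposition}\label{prop-limit}
Let $\mathbb M\in\{\Pb,\Qb\}$. For every continuous $\phi$ on $\mathcal Z_r$ that is $O(X^j)$ for some $j$, we have $\Eb_{\mathbb M}\phi(Z_r)\to\Eb_{\mathbb M_\infty}\phi(Z_r)$. Moreover $\|X\|_{L^q(\mathbb M_\infty)}\le C_rq$ for all $q\ge1$.
\end{proposition}

\begin{proof}
It suffices to treat $\Pb$, because $\Qb$ and $\Qb_\infty$ are the products of the two marginals of $\Pb$ and $\Pb_\infty$ at $\epsilon=0$. As $Z_r$ ignores the names of vertices, we take $\pi$ to be the identity.

We first show that expectations of local polynomials converge. Take a product of factors $F_T(A)$ and $F_T(B)$, multiplied by $\sub(U,A)\sub(U',B)$. Expand it into a sum over copies of these graphs, and group the terms by their finitely many overlap patterns. Each $F_T$ is $\Theta(n^{-1/2})$ times a sum of products of entries $A_e-p$ or $B_e-p$. Given $\sigma$, each edge $e$ of the union of the copies contributes to the expectation a factor $a_e+b_e\omega_e$ with $a_e,b_e=O(1/n)$. The average over $\sigma$ factorizes over the components of the union. After summing over placements, a component $J$ that contains $j$ of the tree copies contributes $O(n^{-\tau(J)-j/2})$.

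If $J$ is a tree, it contains no part of $U$ or $U'$, and its average over $\sigma$ is $\prod_ea_e$. This is zero if some edge is covered once. So we may assume $j\ge2$, and the contribution is $o(1)$ unless $J$ consists of two identical copies. If $J$ contains a cycle, the contribution is $o(1)$ unless $J$ is unicyclic and $j=0$.

In the surviving patterns the tree copies are therefore paired, and the pairs are disjoint from each other and from the copies of $U,U'$. A pair of copies of $T$ contributes $1+o(1)$ if both come from the same graph, and $s^{e(T)}+o(1)$ otherwise. By Wick's formula, the expectation is the corresponding moment of $(x_T,y_T)_T$ times $\Eb[\sub(U,A)\sub(U',B)]$, up to $o(1)$.

Let $n_J$ be the number of ways to write $J$ as the union of a copy of $U$ and a copy of $U'$. Then
\[
\Eb[\sub(U,A)\sub(U',B)]=s^{e(U)+e(U')}\sum_Jn_J\,\Eb\sub(J,G),
\]
and the same identity holds for $A_\infty,B_\infty,G_\infty$. Every component of such a $J$ contains a cycle. If all are unicyclic, with cycle lengths $\ell_1,\ell_2,\dots$, then
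\[
\Eb\sub(J,G)\to\frac{\lambda^{e(J)}}{\aut(J)}\prod_i\theta_{\ell_i}=\Eb\sub(J,G_\infty).
\]
The limit holds because $\prod_e(1+\epsilon\omega_e)$ has mean $\theta_\ell$ on a unicyclic graph with cycle length $\ell$. The equality follows from the factorial moments of the Poisson law. For all other $J$, both the limit and $\sub(J,G_\infty)$ are zero. This proves the convergence for local polynomials.

In particular, each moment of $X$ is bounded in $n$. So $Z_r$ is tight, and every limit law $\Pb'$ integrates local polynomials as $\Pb_\infty$ does. Under $\Pb'$ the coordinates of $w$ have Gaussian moments. For closed $S$,
\[
2^{e(S)}\le\sum_{U\text{ closed}}2^{e(U)}\sub(U,S)\le3^{e(S)},
\]
so $\Eb_{\Pb'}2^{e(S)}\le\Eb_{\Pb_\infty}3^{e(S)}$, and likewise for $S'$. The right side is finite, since a Poisson Galton--Watson tree cut at a fixed depth has all exponential moments. Hence $X$ has an exponential moment under both laws, and Lemma~\ref{lem-unique} shows that they agree. Uniform integrability extends the weak convergence to the stated $\phi$.
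\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-att}]
Suppose a square-integrable function $\psi$ of $Z_r$ is orthogonal in $L^2(\Pb_\infty+\Qb_\infty)$ to all local polynomials. By Cauchy--Schwarz and Proposition~\ref{prop-limit}, the measure $\psi\cdot(\Pb_\infty+\Qb_\infty)$ on $\mathcal Z_r$ satisfies \eqref{eq-carleman}, so $\psi=0$. Letting $r$ grow, we see that local polynomials are dense. Choose one, $u$, within $\eta$ of $f_\infty$, and put $f_n=u(Z_r)$. Proposition~\ref{prop-limit} gives the convergence.

The value of $f_n$ is a polynomial in the counts of connected subgraphs of bounded size. With high probability all degrees are at most $\log n$, and these subgraphs can then be listed in time $n(\log n)^{O(1)}$.
\end{proof}

\section{Low-degree optimality in the hard phase}\label{sec-lower}

We now prove Theorem~\ref{thm-rep}. The assumption $s<s_*$ says that
\[
\vartheta:=\max\{s/\sqrt\alpha,\ \epsilon^2d\}<1 .
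\]

Given $(\sigma,\pi)$, the pairs $(A_e,B_{\pi(e)})$ are independent. With $p_e=(1+\epsilon\omega_e)p$, the law $P_e$ of such a pair gives mass $sp_e$ to $(1,1)$ and mass $(1-s)p_e$ to each of $(1,0)$ and $(0,1)$. Let $Q_e=\operatorname{Ber}(p)^{\otimes2}$ and
\[
\xi_e=1-\frac{Q_e}{P_e}\big(A_e,B_{\pi(e)}\big).
\]
Since $\epsilon,s<1$, this variable is bounded, and it is $O(1/n)$ at $(0,0)$. So for some $C_0\ge1$,
\begin{equation}\label{eq-xi}
\Eb_{\Pb_*}\big[|\xi_e|^j\mid\sigma,\pi\big]\le C_0/n\qquad(1\le j\le4).
\end{equation}
Put $C_1=81C_0$, $\Gamma=4\log(2\ee^2C_1)$ and $\gamma=\Gamma/\log n$. Choose an integer $N\ge3$ and $c\in(0,0.01]$ with
\begin{equation}\label{eq-choice}
(2k)^{4/N}\ee^{2\Gamma c}\,\vartheta<1,
\end{equation}
and let $D_*=\lfloor n^{2c}\rfloor$. We also fix an integer $M\ge1$, which will be sent to infinity after $n$. From now on constants $C$ may depend on $M$ and on the parameter $r$ of Section~\ref{sec-upper}.

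\subsection{Signed truncation on admissible graphs}

\begin{defn}\label{def-adm}
Put $\Phi(K)=\tau(K)-\gamma e(K)$. A nonempty graph is \emph{dense} if $\Phi(K)\ge0$, and a cycle is \emph{short} if it has at most $N$ edges. An \emph{obstruction} is either an inclusion-minimal dense graph or a vertex-disjoint union of $M$ short cycles. A graph is \emph{admissible} if it contains no obstruction. Define
\[
\mu(K)=\sum_{J\subset K}(-1)^{e(K\setminus J)}\mathbf 1\{J\text{ admissible}\},\qquad
g=\sum_{K\subset\mathcal K_n,\ e(K)\le D_*}\mu(K)\prod_{e\in K}\xi_e .
\]
\end{defn}

This notion of admissibility, and the use of supermodularity below, are adapted from \cite{DDL,CDGL}. We allow up to $M-1$ disjoint short cycles so that $g$ can be close to $1$.

\begin{proposition}\label{prop-prune}
\begin{enumerate}
\item[(1)] If $e(S_1)+e(S_2)\le D_*$, then
\begin{equation}\label{eq-exact}
\Eb_{\Pb_*}\big[g\,\bar A_{S_1}\bar B_{S_2}\mid\sigma,\pi\big]
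=\mathbf 1\{S_1\cup\pi^{-1}(S_2)\text{ admissible}\}\cdot\Eb_{\Pb_*}\big[\bar A_{S_1}\bar B_{S_2}\mid\sigma,\pi\big].
\end{equation}
\item[(2)] $\limsup_n\|g-1\|_{L^4(\Pb_*)}\le\eta_M$, where $\eta_M\to0$ as $M\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Put $O=S_1\cup\pi^{-1}(S_2)$ and write $\bar A_{S_1}\bar B_{S_2}=\prod_ef_e$, where $f_e$ is a function of $(A_e,B_{\pi(e)})$. We have $\Eb_{P_e}[\xi_ef_e]=\Eb_{P_e}f_e-\Eb_{Q_e}f_e$. For $e\notin O$ this is zero, as $f_e=1$. For $e\in O$ it equals $\Eb_{P_e}f_e$, as $f_e$ is centered under $Q_e$. So inserting $\prod_{e\in K}\xi_e$ multiplies the conditional expectation by $\mathbf 1\{K\subset O\}$. By M\"obius inversion, $\sum_{K\subset O}\mu(K)=\mathbf 1\{O\text{ admissible}\}$.

(2) We have $\mu(\emptyset)=1$ and $|\mu(K)|\le2^{e(K)}$. If some edge of $K$ lies in no obstruction contained in $K$, then adding or removing it does not affect the admissibility of $J\subset K$, and $\mu(K)=0$. Let $\mathcal O$ be the family of nonempty unions of obstructions. Expand $(g-1)^4$ and group the terms by the union $K$ of the four index graphs. Since $\sum_{K'\subset K}2^{e(K')}=3^{e(K)}$, conditional independence and \eqref{eq-xi} give
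\begin{equation}\label{eq-g4}
\Eb_{\Pb_*}(g-1)^4\le\sum_{K\in\mathcal O,\ e(K)\le4D_*}(C_1/n)^{e(K)} .
\end{equation}

For $K\in\mathcal O$, take a maximal $J\subset K$ with $\Phi(J)\ge0$, possibly empty. If $K'\subset K$ is a minimal dense graph, then $\Phi(J\cap K')\le\Phi(K')$. The number of vertices is submodular, so
\[
\Phi(J\cup K')\ge\Phi(J)+\Phi(K')-\Phi(J\cap K')\ge0,
\]
and therefore $K'\subset J$. Hence each edge of $K\setminus J$ lies on a short cycle of $K$ not contained in $J$. Such a cycle cannot meet $J$, since adding it would raise $\Phi$ by at least $1-\gamma N>0$. Two such cycles cannot meet each other, since adding both would raise $\Phi$ by at least $1-2\gamma N>0$. Thus $K$ is the vertex-disjoint union of $J$ and some short cycles, and there are at least $M$ of these if $J=\emptyset$.

A dense $J$ with $v$ vertices and $j\le4D_*$ edges has $j-v\ge\max\{1,\gamma j\}$ and $v\le\sqrt n$. The total weight $(C_1/n)^j$ of these graphs is at most
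\[
\Big(\frac{\ee n}{v}\Big)^v(\ee v)^j\Big(\frac{C_1}n\Big)^j\le(\ee^2C_1)^jn^{-(j-v)/2}\le n^{-1/4}\big(\ee^2C_1\ee^{-\Gamma/4}\big)^j=n^{-1/4}2^{-j}.
\]
With $\Lambda=\sum_{\ell=3}^NC_1^\ell$, the families of $i$ short cycles have total weight at most $\Lambda^i/i!$. So \eqref{eq-g4} is at most $2\ee^\Lambda n^{-1/4}+\sum_{i\ge M}\Lambda^i/i!$. As $\Lambda$ does not depend on $M$, the claim follows.
\end{proof}

\subsection{Bounds on the truncated moments}

Let $h=\sum_{m=0}^{D_*}h_m$, where
\[
h_m=\sum_{e(S_1)+e(S_2)=m}\Eb_{\Pb_*}\big[g\,\bar A_{S_1}\bar B_{S_2}\big]\,\bar A_{S_1}\bar B_{S_2}.
\]
Then $h_0=1$, and orthonormality gives
\begin{equation}\label{eq-dual}
\Eb_{\Pb_*}[gf]=\Eb_\Qb[hf]\qquad\text{whenever }\deg f\le D_* .
\end{equation}
By \eqref{eq-exact}, the coefficients depend only on the isomorphism types of $S_1$ and $S_2$. So we may also write $h=\sum\widehat h(H_1,H_2)F_{H_1}(A)F_{H_2}(B)$, where only admissible $H_1,H_2$ occur.

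\begin{proposition}\label{prop-decay}
There is $\delta>0$ such that $\|h_m\|_{L^2(\Qb)}\le C\ee^{-\delta m}$ for all $m\le D_*$.
\end{proposition}

\begin{proof}
Fix admissible $H_1,H_2$ with $m\ge1$ edges in total, and copies $S_1,S_2$ of them in $\mathcal K_n$. A \emph{gluing} $\iota$ is a bijection between a set of vertices of $S_1$ and a set of vertices of $S_2$. Identifying these vertices produces an \emph{overlay} $O$, in which we record for each edge whether it comes from $S_1$, from $S_2$ or from both. Vertices and edges that come from both are \emph{shared}, and the others are \emph{private}. Let $K$ be the graph of shared edges. Put $j=e(K)$, and let $i=m-2j$ be the number of private edges.

The permutation $\pi$ induces a gluing whose overlay is $S_1\cup\pi^{-1}(S_2)$. A given gluing of $|\iota|$ pairs is induced with probability at most $(n-|\iota|)!/n!\le2n^{-|\iota|}$.

\medskip
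\noindent\textbf{Weight of one gluing.} A direct computation gives $\Eb_{P_e}\bar A_e=\Eb_{P_e}\bar B_{\pi(e)}=\rho_0\omega_e$ and $\Eb_{P_e}[\bar A_e\bar B_{\pi(e)}]=\rho_1+\rho_2\omega_e$, where
\[
\rho_0=\epsilon\sqrt{\frac p{1-p}},\qquad\rho_1=\frac{s-p}{1-p}\in[0,s],\qquad\rho_2=\epsilon\,\frac{s-2p}{1-p}\in[0,s].
\]
Orient the edges of $O$ and write $\omega_{\{u,u'\}}=\sum_{z\in\mathbb Z_k\setminus\{0\}}\chi_z(\sigma_u-\sigma_{u'})$, where the $\chi_z$ are the characters of $\mathbb Z_k$. The average over $\sigma$ of the product of the edge expectations is then a sum over the $\mathbb Z_k$-flows on $O$ that are nonzero on every private edge. Each flow contributes between $0$ and $\rho_0^is^j\le2(\epsilon^2d/n)^{i/2}s^j$. There is no such flow if a private vertex has degree one. We therefore consider only gluings for which $O$ is admissible and all private vertices have degree at least two.

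In an admissible $O$, the components of positive excess have total excess at most $\gamma m$, and hence total cycle rank at most $2\gamma m\le m/N$. There are at most $M+m/N$ unicyclic components. So $O$ carries at most $k^{M+2m/N}$ flows.

Let $b$ be the number of private edges minus the number of private vertices. There are $v(H_1)+v(H_2)-2|\iota|$ private vertices, and $\sub(H,\mathcal K_n)\le n^{v(H)}/\aut(H)$. Thus \eqref{eq-exact} yields
\begin{equation}\label{eq-coef}
0\le\widehat h(H_1,H_2)\le\frac{4k^{M+2m/N}}{\sqrt{\aut(H_1)\aut(H_2)}}\sum_\iota n^{-b/2}s^j(\epsilon^2d)^{i/2}.
\end{equation}

\medskip
\noindent\textbf{Structure of the private part.} Counting the ends of private edges gives
\begin{equation}\label{eq-b}
2b=\sum_{u\text{ shared}}\#\{\text{private edges at }u\}+\sum_{u\text{ private}}(\deg u-2),
\end{equation}
in which all terms are nonnegative. Call a vertex a \emph{junction} if it is shared or has degree at least three. By \eqref{eq-b}, at most $6b$ ends of private edges lie at junctions. So the private edges split into cycles that are components of $O$, and at most $3b$ \emph{threads}. A thread is a path, possibly closed, that runs between junctions through private vertices of degree two. Each of these cycles and threads comes from just one of $S_1,S_2$.

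Two more facts follow from \eqref{eq-b}. At most $2b$ vertices of $K$ touch a private edge. At most $b$ shared vertices lie outside $K$, since each of them has a private edge from either side.

\medskip
\noindent\textbf{Counting gluings.} Fix $b$. We first choose the private edges in $S_1$ and $S_2$. Together these two graphs have at most $2M+m/N$ cycle components. A thread is determined by its first oriented edge and its length. So there are at most $2^{2M+m/N}(2m)^{6b}$ choices.

The gluing is then determined by an isomorphism between the two remaining copies of $K$ and by at most $b$ further pairs of vertices. This gives at most $\aut(K)(2m)^{2b}$ choices. Consider the automorphisms of $K$ that fix every vertex touching a private edge. They form a subgroup of index at most $m^{2b}$, and they extend by the identity to automorphisms of $H_1$ and of $H_2$. Hence $\aut(K)\le m^{2b}\sqrt{\aut(H_1)\aut(H_2)}$.

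In total, there are at most $2^{2M+m/N}(2m)^{10b}\sqrt{\aut(H_1)\aut(H_2)}$ gluings with the given $b$. Since $(2m)^{10}\le n^{1/4}/2$, summing \eqref{eq-coef} over $b$ and squaring gives
\[
\widehat h(H_1,H_2)^2\le C(2k)^{4m/N}\max_\iota n^{-b/2}s^{2j}(\epsilon^2d)^i .
\]
An unlabeled overlay determines $(H_1,H_2)$. Therefore
\begin{equation}\label{eq-overlays}
\|h_m\|_{L^2(\Qb)}^2\le C(2k)^{4m/N}\sum_On^{-b/2}s^{2j}(\epsilon^2d)^i,
\end{equation}
where the sum is over unlabeled overlays of the kind considered, with $2j+i=m$.

\medskip
\noindent\textbf{Counting overlays.} Fix $j$ and $b$. The graph $K$ is admissible, so it is obtained by adding at most $\gamma j$ edges to a pseudoforest on the same vertex set. The added edges can be chosen in at most $m^{2\gamma j}\le\ee^{2\Gamma cm}$ ways, because $2j\le m\le n^{2c}$. By \eqref{eq-pf}, there are at most $\alpha^{-j}\ee^{2\Gamma cm+o(m)}$ choices for $K$.

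The private cycles are described by two integer partitions of size at most $m$, which gives $\ee^{O(\sqrt m)}$ choices. Each thread is described by its side, its length and its two ends among at most $2m$ numbered vertices. So the threads give at most $(2m)^{12b}\le2^{-b}n^{b/2}$ choices. Finally $(s^2/\alpha)^j(\epsilon^2d)^i\le\vartheta^m$. Summing \eqref{eq-overlays} over $j$ and $b$, we obtain
\[
\|h_m\|_{L^2(\Qb)}^2\le C\ee^{o(m)}\big((2k)^{4/N}\ee^{2\Gamma c}\vartheta\big)^m,
\]
where the $o(m)$ term does not depend on $n$. The proposition follows from \eqref{eq-choice}.
\end{proof}

\subsection{Reduction to the limit experiment}

Propositions~\ref{prop-prune} and~\ref{prop-decay} already exclude strong separation. Indeed, with \eqref{eq-dual} they give $|\Eb_\Pb f|\le C\|f\|_{L^2(\Qb)}+(\eta_M+o(1))\|f\|_{L^2(\Pb)}$. To obtain exact constants, we show that \eqref{eq-dual} survives multiplication by bounded functions of $Z_r$. We need the following facts about the null, which are proved in Appendix~\ref{app-null}.

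\begin{lemma}\label{lem-null}
\begin{enumerate}
\item[(1)] Uniformly in large $n$ and in $q\ge1$, we have $\|X\|_{L^q(\Qb)}\le Cq^{2r}$, and $\|F_H(A)\|_{L^q(\Qb)}\le(Cqm)^{2m}$ for every pseudoforest $H$ with $1\le m\le D_*$ edges.
\item[(2)] Every subsequence has a further subsequence along which the following holds. For each fixed pseudoforest $H$ there are $r$ and a local polynomial $u$, not depending on $n$, with $\|F_H(A)-u(Z_r)\|_{L^4(\Qb)}\to0$. The same holds for $B$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem-transfer}
Let $\deg f_n\le n^c$ and $\|f_n\|_{L^2(\Pb+\Qb)}\le1$. For every $r$ and every bounded continuous $\phi$ on $\mathcal Z_r$,
\[
\Eb_{\Pb_*}[gf_n\phi(Z_r)]-\Eb_\Qb[hf_n\phi(Z_r)]\to0 .
\]
\end{lemma}

\begin{proof}
We first prove that
\begin{equation}\label{eq-hX}
\limsup_{n\to\infty}\|hX^j\|_{L^2(\Qb)}\le(Cj\log(j+2))^j\qquad(j\ge1).
\end{equation}
All norms in this step are taken under $\Qb$. For $m\ge1$ and $0<\zeta\le1/2$, H\"older's inequality and Proposition~\ref{prop-decay} give
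\begin{equation}\label{eq-holder}
\|h_mX^j\|_2\le\|h_m\|_2^{1-\zeta}\|h_m\|_4^{\zeta}\|X\|_{4j/\zeta}^j\le C\ee^{-\delta m/2}\|h_m\|_4^\zeta\|X\|_{4j/\zeta}^j .
\end{equation}
If $m\le1/\gamma$, every admissible graph with at most $m$ edges is a pseudoforest. Then $h_m$ has at most $C^m$ terms $F_{H_1}F_{H_2}$, with bounded coefficients, and Lemma~\ref{lem-null}(1) gives $\|h_m\|_4\le(m+2)^{Cm}$. If $m>1/\gamma$, we use that $h_m$ has at most $n^{2m}$ terms $\bar A_{S_1}\bar B_{S_2}$, each bounded by $n^m$. This gives $\|h_m\|_\infty\le Cn^{3m}\le C\ee^{3\Gamma m^2}$.

In both cases $\|h_m\|_4\le\ee^{Cm^2}$. Take $\zeta=\delta'/m$ in \eqref{eq-holder}, with $\delta'$ a small constant. By Lemma~\ref{lem-null}(1),
\[
\|h_mX^j\|_2\le C\ee^{-\delta m/4}(Cjm)^{2rj}.
\]
This bound is summable in $m$ and free of $n$, so we may take the upper limit in $n$ term by term. For fixed $m$ we eventually have $m\le1/\gamma$, and we can take $\zeta=\delta'/\log(m+2)$. Using Proposition~\ref{prop-limit} for the norm of $X$, we get
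\[
\limsup_n\|hX^j\|_2\le C\sum_{m\ge0}\ee^{-\delta m/4}\big(Cj\log(m+2)\big)^j .
\]
Since $\log(m+2)\le\log(j+2)\,(1+\log(1+m/j))\le C\log(j+2)\,\ee^{\delta m/(8j)}$, this proves \eqref{eq-hX}.

Under $\Pb_*$ we have $\|gX^j\|_2\le\|g\|_4\|X\|_{4j}^j$, whose upper limit is at most $(Cj)^j$ by Propositions~\ref{prop-prune} and~\ref{prop-limit}. Now define signed measures on $\mathcal Z_r$ by
\[
\nu_n(\cdot)=\Eb_{\Pb_*}[gf_n\mathbf 1\{Z_r\in\cdot\}]-\Eb_\Qb[hf_n\mathbf 1\{Z_r\in\cdot\}].
\]
By Cauchy--Schwarz, $\limsup_n\int X^j\,\mathrm d|\nu_n|\le(Cj\log(j+2))^j$. The sublevel sets of $X$ are compact, so the measures $|\nu_n|$ are bounded and tight. Every weak limit point $\nu$ of $\nu_n$ satisfies \eqref{eq-carleman}.

For a fixed local polynomial $u$, the degree of $f_nu(Z_r)$ is eventually at most $D_*$. So $\int u\,\mathrm d\nu_n=0$ by \eqref{eq-dual}, and uniform integrability gives $\int u\,\mathrm d\nu=0$. By Lemma~\ref{lem-unique}, $\nu=0$. Hence $\nu_n\to0$ weakly.
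\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-rep}]
We may assume $\|f_n\|_{L^2(\Pb+\Qb)}\le1$. Let $\mathcal B$ be the space of bounded continuous functions of some $Z_r$. It is dense in the separable spaces $L^2(\Pb_\infty)$ and $L^2(\Qb_\infty)$. For $\phi\in\mathcal B$ and $\mathbb M\in\{\Pb,\Qb\}$, Proposition~\ref{prop-limit} gives
\[
|\Eb_{\mathbb M}[f_n\phi]|\le\|f_n\|_{L^2(\mathbb M)}\big(\|\phi\|_{L^2(\mathbb M_\infty)}+o(1)\big).
\]
By a diagonal argument and the Riesz theorem, there are a subsequence and functions $f_\infty\in L^2(\Qb_\infty)$ and $f'_\infty\in L^2(\Pb_\infty)$ such that
\begin{equation}\label{eq-weak}
\Eb_\Qb[f_n\phi]\to\Eb_{\Qb_\infty}[f_\infty\phi],\qquad\Eb_\Pb[f_n\phi]\to\Eb_{\Pb_\infty}[f'_\infty\phi]\qquad(\phi\in\mathcal B).
\end{equation}
Their norms are at most the lower limits of the corresponding norms of $f_n$. If $f_n$ is close to a $[0,1]$-valued function, testing against $\phi\ge0$ shows that $0\le f_\infty\le1$. It remains to prove that $\Pb_\infty\ll\Qb_\infty$ and that $f_\infty=f'_\infty$ holds $\Pb_\infty$-almost surely.

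Pass to a further subsequence along which Lemma~\ref{lem-null}(2) applies and every coefficient $\widehat h(H_1,H_2)$ converges, for every $M$. For fixed $m$ and large $n$, only pseudoforests occur in $h_m$. So $h_m$ is $o(1)$-close in $L^2(\Qb)$ to a fixed local polynomial $u_m$, and $\|u_m\|_{L^2(\Qb_\infty)}\le C\ee^{-\delta m}$. Put $h_\infty^M=\sum_mu_m\in L^2(\Qb_\infty)$.

By truncation and Proposition~\ref{prop-limit}, the first limit in \eqref{eq-weak} remains valid with $u_m\phi$ in place of $\phi$. Summing over $m$, which Proposition~\ref{prop-decay} permits, gives $\Eb_\Qb[hf_n\phi]\to\Eb_{\Qb_\infty}[h_\infty^Mf_\infty\phi]$. Lemma~\ref{lem-transfer} and Proposition~\ref{prop-prune}(2) now imply
\[
\big|\Eb_{\Pb_\infty}[f'_\infty\phi]-\Eb_{\Qb_\infty}[h_\infty^Mf_\infty\phi]\big|\le\eta_M\sup|\phi|\qquad(\phi\in\mathcal B).
\]
That is, the signed measure $f'_\infty\Pb_\infty-h_\infty^Mf_\infty\Qb_\infty$ has total variation norm at most $\eta_M$.

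The same argument for a nonzero constant polynomial shows that $\Pb_\infty-h_\infty^M\Qb_\infty$ tends to zero in total variation as $M\to\infty$. Hence $\Pb_\infty\ll\Qb_\infty$, and $h_\infty^M\to L_\infty$ in $L^1(\Qb_\infty)$. So $h_\infty^Mf_\infty$ converges to $L_\infty f_\infty$ in $\Qb_\infty$-probability, and it converges to $L_\infty f'_\infty$ in $L^1(\Qb_\infty)$. Therefore $f_\infty=f'_\infty$ almost everywhere on $\{L_\infty>0\}$, as required.
\end{proof}

\begin{remark}
Suppose $f_n$ depends on $A$ alone. By \eqref{eq-weak} and independence under $\Qb$, the function $f_\infty$ depends only on $((x_T)_T,A_\infty)$. The two laws of this observation differ only through the cycle counts. Take $s=1/2$ and $\lambda=2d$. We conclude that cycle counts are optimal, in the sense of Theorem~\ref{thm-main}, for testing one block model against $\mathcal G(n,d/n)$ whenever $\epsilon^2d<1$. This is a low-degree counterpart of \cite{MSS} that does not need contiguity.
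\end{remark}

\appendix

\section{Supplementary proofs in Section~\ref{sec-lower}}\label{app-null}

The computations below are of a standard type; compare \cite{Janson94}. All expectations are under $\Qb$. Put
\[
\widetilde F_H=n^{-v(H)/2}\sum_{\varphi}\bar A_{\varphi(H)},
\]
the sum being over injections $\varphi$ of the vertices of $H$ into $[n]$. Uniformly for $e(H)\le D_*$, we have $\widetilde F_H=(1+o(1))\sqrt{\aut(H)}\,F_H(A)$.

\begin{proof}[Proof of Lemma~\ref{lem-null}(1)]
Expand $\Eb\prod_{i=1}^q\widetilde F_{H_i}$ according to which vertices are identified. With $V=\sum_iv(H_i)$, there are at most $V^V$ patterns. A pattern contributes zero unless every edge of the union $J$ is covered at least twice. Since $\Eb|\bar A_e|^j\le(p(1-p))^{1-j/2}$ for $j\ge2$, its contribution is in absolute value at most
\begin{equation}\label{eq-pattern}
C^{\sum_ie(H_i)}\,n^{\frac12\sum_i\tau(H_i)-\tau(J)} .
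\end{equation}

Suppose that all the $H_i$, except possibly one, are pseudoforests. We split the exponent of $n$ over the components $J'$ of $J$.
\begin{itemize}
\item If $J'$ is a tree, it contains at least two components of the $H_i$, each of excess $-1$. It contributes at most $0$.
\item If $\tau(J')\ge0$, the part of the exceptional graph inside $J'$ has excess at most $\tau(J')$, and all other parts have excess at most $0$. So $J'$ contributes at most $-\tau(J')/2$.
\end{itemize}
The exponent is thus at most $0$, and it is at most $-1/2$ if exactly one $H_i$ is not a pseudoforest.

Taking $q$ even and all $H_i=H$ gives $\|F_H\|_q\le(Cqm)^{2m}$. Other values of $q$ follow by monotonicity. Next, $e(\Cr(A))$ is at most $r$ times the number of unicyclic subgraphs of $A$ with at most $r$ edges. A union of $q$ such graphs has nonnegative excess, so the $q$th moment of this number is at most $C^q(qr)^{qr}$. Together with the bound for trees, this gives $\|X\|_q\le Cq^{2r}$.
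\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-null}(2)]
By Item (1), convergence in probability is enough. We argue by induction on $e(H)$ and diagonalize over $H$. For trees and for the empty graph there is nothing to prove.

Let $H$ be unicyclic with $m$ edges. For $S\subset H$, let $I_S$ be the number of injections of the vertices of $H$ into $[n]$ that map $S$ into $A$. Expanding the centering gives
\[
\widetilde F_H=(1+o(1))\,d^{-m/2}\sum_{S\subset H}(-d)^{m-e(S)}\,n^{-(m-e(S))}I_S .
\]
Counting isolated vertices as trees, the spanning subgraph with edge set $S$ has exactly $m-e(S)$ tree components and at most one unicyclic component. The number $I_S$ is the product of the embedding counts of these components, minus the number of overlapping choices. An overlap reduces the number of tree components, so this correction has expectation $O(n^{m-e(S)-1})$. By Chebyshev's inequality, the embedding count of a fixed tree $T$, divided by $n$, tends to $d^{e(T)}$ in probability. So, up to an error that vanishes in probability, $\widetilde F_H$ is a fixed linear combination of $1$ and of counts of unicyclic graphs with at most $m$ edges.

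Finally let $H$ be the disjoint union of nonempty graphs $H'$ and $H''$. The product $\widetilde F_{H'}\widetilde F_{H''}$ is invariant under relabeling, so it is a combination of the $F_J$ with $e(J)\le e(H)$. Its part of top degree comes from edge-disjoint copies. This part is $\widetilde F_H$, plus a term $n^{-j/2}\widetilde F_J$ for each edge-disjoint pattern that identifies $j\ge1$ pairs of vertices. For $e(J)<e(H)$, the coefficient $\Eb[\widetilde F_{H'}\widetilde F_{H''}F_J]$ is bounded by \eqref{eq-pattern}, and it is $O(n^{-1/2})$ unless $J$ is a pseudoforest. Pass to a subsequence along which these coefficients converge, and solve for $\widetilde F_H$. The induction hypothesis completes the proof, since local polynomials form an algebra.
\end{proof}

\section{Proof of Theorem~\ref{thm-boundary}}\label{app-boundary}

We use the Hellinger affinity $\Aff(P,Q)=\int\sqrt{\mathrm dP\,\mathrm dQ}$. It is multiplicative over independent coordinates, it cannot decrease when information is discarded, and it satisfies $\Aff^2/2\le1-\operatorname{TV}\le\Aff$.

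\subsection{The Kesten--Stigum boundary}

The two laws of the cycle counts of $A_\infty$ have affinity
\begin{equation}\label{eq-aff}
\exp\Big(-\sum_{\ell\ge3}\frac{d^\ell}{4\ell}\big(\sqrt{\theta_\ell}-1\big)^2\Big).
\end{equation}
Here $(\sqrt{\theta_\ell}-1)^2$ is within constant factors of $\epsilon^{2\ell}$. The sum diverges as $\epsilon^2d\uparrow1$, which proves Item (1).

\subsection{Otter's boundary}

Let $s\in[1/2,\sqrt\alpha)$, and cut all Galton--Watson trees at a depth $r\ge1$. Since $Z_r$ is a function of what remains, it suffices to bound the affinity below uniformly in $s$ and $r$. The Gaussian pair of a tree $T$ has affinity at least $(1-s^{2e(T)})^{1/4}$, and the product over $T$ is bounded below by \eqref{eq-otter}.

Let $\Aff_\ell$ be the affinity of the components with cycle length $\ell$. For each fixed $\ell$ it is bounded below, because under both laws there are no such components with probability bounded below. It therefore suffices to show that $1-\Aff_\ell$ decays geometrically in $\ell$, uniformly in $s$ and $r$.

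\medskip
\noindent\textbf{One pair of trees.} Let $P_1$ be the joint law of the two root components obtained by subsampling a $\Pois(\lambda)$ Galton--Watson tree twice, cut at depth $r$. Let $P_0$ be the product of its marginals, and let $L=\mathrm dP_1/\mathrm dP_0$. The diagonalization in \cite{GMS} shows that $\Eb_{P_0}L^2=\sum_Ts^{2e(T)}$, the sum being over rooted trees of depth at most $r$. By \eqref{eq-otter}, $\Eb_{P_1}L=\Eb_{P_0}L^2\le1/\alpha$. Hence $\varrho:=s^2\sqrt\lambda\,\Eb_{P_0}L^{3/2}$ satisfies
\[
\varrho^2\le\alpha^2\lambda\big(\Eb_{P_1}\sqrt L\big)^2\le\lambda\alpha\big(1-\alpha\Var_{P_1}\sqrt L\big).
\]
If the first root has $j$ children and the second has none, then $L=\ee^{\lambda s^2}(1-s)^j$. The cases $j=0,1$ show that $\Var_{P_1}\sqrt L\ge V_0$ for all $\lambda\in[2,4]$, with an absolute constant $V_0\in(0,1)$. For $\lambda\le2$ we simply have $\varrho^2\le2\alpha<1$. Put
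\[
\lambda_*=\min\Big\{4,\ \frac1{\alpha(1-\alpha V_0)}\Big\}>\frac1\alpha .
\]
For fixed $\lambda<\lambda_*$, the number $\varrho$ is then bounded above by a constant less than $1$, uniformly in $s$ and $r$.

\medskip
\noindent\textbf{Cycles of length $\ell$.} Record each component as the $\ell$-tuple of its rooted trees, in the order in which they were generated in Definition~\ref{def-limit}. This can only add information. Under $\Pb_\infty$ we see two Poisson processes $\Pi,\Pi'$ on a countable set, with a common intensity $\mathsf m$ of total mass $\theta_\ell d^\ell/2\ell$. They are coupled through the cycles that survive in both graphs, which form a Poisson process of pairs with intensity
\[
\kappa=\frac{\theta_\ell(\lambda s^2)^\ell}{2\ell}P_1^{\otimes\ell}=\frac{2\ell}{\theta_\ell}\,Y\cdot(\mathsf m\otimes\mathsf m),\qquad Y=\lambda^{-\ell}L^{\otimes\ell}.
\]
Under $\Qb_\infty$ the two processes are independent, with intensity $\mathsf m/\theta_\ell$.

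Let $\kappa'$ be the restriction of $\kappa$ to $\{Y\le1\}$, and let $\mathsf K$ be the operator on $L^2(\mathsf m)$ with kernel $\mathrm d\kappa'/\mathrm d(\mathsf m\otimes\mathsf m)$. With expectations under $P_0^{\otimes\ell}$ we have $d^{2\ell}\,\Eb Y^{3/2}=\varrho^\ell$, and so
\[
\kappa(Y>1)\le kd^{2\ell}\,\Eb[Y;Y>1]\le k\varrho^\ell,\qquad
\|\mathsf K\|_{\mathrm{HS}}^2=d^{2\ell}\,\Eb[Y^2;Y\le1]\le\varrho^\ell .
\]
Let $P'$ be the law of two Poisson processes of intensity $\mathsf m$ coupled through $\kappa'$ instead of $\kappa$. The two constructions can be made to agree unless a Poisson process with intensity $\kappa-\kappa'$, or with one of its two marginals, has a point. So the change costs at most $3k\varrho^\ell$ in total variation.

For bounded $\varphi$ put $\mathcal E_\varphi(\Pi)=\ee^{-\int\varphi\,\mathrm d\mathsf m}\prod_{z\in\Pi}(1+\varphi(z))$. The Poisson generating functional gives
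\[
\Eb_{P'}\big[\mathcal E_\varphi(\Pi)\mathcal E_\psi(\Pi')\big]=\exp\langle\varphi,\mathsf K\psi\rangle .
\]
The Wiener--It\^o isometry \cite[Chapter 18]{LP} identifies the square-integrable functions of $\Pi$ with the symmetric Fock space over $L^2(\mathsf m)$, and it sends $\mathcal E_\varphi$ to $(\varphi^{\otimes j}/\sqrt{j!})_{j\ge0}$. So the conditional expectation operator from $\Pi'$ to $\Pi$ is $\bigoplus_j\mathsf K^{\otimes j}$, restricted to symmetric tensors. Its squared Hilbert--Schmidt norm is one plus the $\chi^2$-divergence of $P'$ from the product of its marginals. This divergence is therefore at most $\sum_{j\ge1}\varrho^{\ell j}\le C\varrho^\ell$.

Finally, as in \eqref{eq-aff}, replacing $\mathsf m$ by $\mathsf m/\theta_\ell$ costs $O((\epsilon^2d)^\ell)$ in squared Hellinger distance. The triangle inequality for this distance gives
\[
1-\Aff_\ell\le C\big(\varrho^\ell+(\epsilon^2\lambda\sqrt\alpha)^\ell\big).
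\]
Since $\epsilon^2\lambda\sqrt\alpha<1$ by assumption, Item (2) follows.\qed

\end{document}
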